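\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\negl}{{\rm negl}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\mm}{{\mathbf m}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Noise stability and agnostic learning of monotone neural networks with one hidden layer and arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{BKS}, threshold networks of bounded depth and size $M$ with nonnegative weights were conjectured to withstand input noise at a rate that is an inverse power of $\log M$.
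We prove this for one hidden layer, with a larger power than the one proposed there.
The weights may be arbitrary nonnegative reals and the biases are unrestricted.
The networks are in fact noise stable under every product distribution.
As a consequence, under any product distribution on the cube, they can be learned agnostically to any fixed accuracy in time $n^{{\rm polylog}\,M}$.
For networks of polynomial size, the best earlier bound was exponential in $\sqrt n$.
\end{abstract}

\section{Introduction}

Our subject is a conjecture of Benjamini, Kalai and Schramm \cite[Section 7.2]{BKS}.
When a classifier is required to be monotone in its features, a common remedy is to make all its weights nonnegative \cite{Sill,MR}.
The question is whether this restriction also makes a shallow network robust to random perturbations of its input.
It matters for learning, since noise stable functions are close to polynomials of low degree and can be found by regression \cite{KOS,KKMS}.
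Some restriction is needed, because one hidden layer with weights of both signs can compute parity.

A \emph{gate} is a function $g(x)=\one\{\sum_i w_ix_i\ge\theta\}$ with all $w_i\ge0$ and $\theta\in\mathbb R$.
A \emph{monotone network of size $M$} is a function
\[
f(x)=\one\{L(x)>0\},\qquad L=\sum_j a_jg_j-b,
\]
of $n\le M$ variables, where the $g_j$ are at most $M$ gates, $a_j\ge0$ and $b\in\mathbb R$.
A hidden unit with any nondecreasing activation that takes $q$ values can be written with $q$ gates, so such units are included.
Let $x$ have independent coordinates, and obtain $x^\ep$ by resampling each of them independently with probability $\ep$. Put
\[
\NS_\ep(f)=\Pro\big(f(x)\ne f(x^\ep)\big).
\]
Unless otherwise stated, $x$ is uniform on $\{-1,1\}^n$.

The conjecture says that if a nondegenerate function is computed by a circuit of such gates, of depth $d$ and size $M$, then $\Cov(f(x),f(x^\ep))$ stays away from zero for $\ep$ of order $(\log M)^{1-d}$.
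Kalai \cite{Kalai} later asked for this with any exponent depending only on $d$.
For $d=1$ it was proved in \cite{BKS}, and Peres \cite{Peres} found the sharp bound $\NS_\ep=O(\sqrt\ep)$.
The networks above are the case $d=2$.
If the output unit is an AND or an OR, Kane \cite{Kane} proved $\NS_\ep=O(\sqrt{\ep\log M})$.
For a general output unit, the bounds in the literature are $O(M\sqrt\ep)$, which holds for any function of $M$ halfspaces \cite{KOS}, and $O(\ep\sqrt n)$, which holds for any monotone function \cite{BT}.
Both require polynomially small noise, and for networks of polynomial size they give the learning time $n^{O(\sqrt n)}$.

We establish the case $d=2$ in Kalai's form.
The uniform distribution is the only one that has to be considered, for the following reason.

\begin{lemma}\label{lem:product}
Suppose that $\NS_{2\ep}(f)\le\alpha$ for all monotone networks of size $M$ under the uniform distribution, where $\ep\le1/2$.
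Then $\NS_\ep(f)\le\alpha$ for all of them under every product distribution on $\mathbb R^n$.
\end{lemma}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for every $\alpha\in(0,1/2]$, all $M\ge M_0(\alpha)$ and all monotone networks $f$ of size $M$.
\begin{itemize}
\item[(i)] {\bf Correlation under noise:} If $\alpha\le\E f\le1-\alpha$ and $\ep\le(\log M)^{-C}$, then
\[\Cov(f(x),f(x^\ep))\ge c\alpha^6.\]
\item[(ii)] {\bf Noise stability:} If $\ep\le(\log M)^{-C/\alpha^7}$, then $\NS_\ep(f)\le\alpha$ under every product distribution on $\mathbb R^n$.
\item[(iii)] {\bf Agnostic learning:} Let examples have any product distribution on $\{-1,1\}^n$ and arbitrary binary labels.
In time $n^{(\log M)^{C(\alpha)}}$ one can find a classifier whose expected error exceeds that of the best monotone network of size $M$ by at most $\alpha$.
\end{itemize}
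\end{theorem}

The tribes function shows that the exponent in (i) is at least $1$.
We do not reach this conjectured value, and we make no claim about deeper networks.
Polynomial time in (iii) is impossible for statistical query algorithms, already for monotone DNF \cite{FG}.

The proof compares two scales of noise.
If $f$ is noise sensitive, then on most large random subcubes a set of the form $\cG=\{-\Delta\le L<0\}$ is nearly uncorrelated with every gate.
Since the weights are nonnegative, the influences of the hidden gates inside $\cG$ add up without cancellation, and their sum is controlled by $\Delta$.
We show, gate by gate, that these influences dominate the effect of a much smaller noise.
That noise is then unable to move $L$ by $\Delta$, which gives a contradiction.
The main difficulty is that the weights of a gate may have many different magnitudes, so that light coordinates matter only when the heavy ones are exactly tied.

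\section{Proofs}

{\em Proof of Lemma \ref{lem:product}:}
Let $x'$ be an independent copy of $x$ that supplies the resampled values, and condition on the unordered pairs $\{x_i,x_i'\}$.
Then $x_i$ is a nondecreasing affine function of a uniform sign, and $f$ is a monotone network in these signs.
Each sign is flipped with probability $\ep$, which is the same as being resampled with probability $2\ep$.
\hfill$\Box$

\smallskip

From now on $\alpha$ is fixed, $M\to\infty$ and $\lambda=\log M$.
The letters $C,c$ denote positive absolute constants, and $K$ denotes a power $\lambda^C$. All three may change from line to line, whereas numbered constants are fixed.
Factors that depend only on $\alpha$ are absorbed into $K$.
We write $\negl$ for a quantity that is smaller than every power of $1/M$, uniformly in everything else.

Let $D_kh(x)=\frac12(h(x^{k\to1})-h(x^{k\to-1}))$ and $\hat h(k)=\E D_kh$. Then $\sum_k\hat h(k)^2\le\E h^2$.
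We write $|\cdot|$ for the Euclidean norm.
Let $P_th(x)=\E[h(x^t)\mid x]$, and let $P^A_t$ be the same operator acting only on the coordinates in $A$.
We write $\Cov_A$ for covariance over the coordinates in $A$, with the others held fixed.
A \emph{$t$-subcube through $z$} has a free set $R$ that contains each coordinate independently with probability $t$, and it agrees with $z$ outside $R$.

Apart from the inequalities of Hoeffding, Chernoff, Paley--Zygmund and Berry--Esseen, we use the following standard facts; see \cite{OD} for background.
\begin{itemize}
\item[(F1)] If $y$ is uniform and $z$ is obtained by resampling $y_i$ with probability $\pi_i$, then
$-\frac{\partial}{\partial\pi_k}\E[g(z)h(y)]=\E[D_kg(z)D_kh(y)]$ for all functions $g,h$.
\item[(F2)] Increasing functions are nonnegatively correlated (Harris).
Hence, if $|D_i\Psi|\le D_i\psi$ for all $i$, then $|\Cov(\Psi,h)|\le\Cov(\psi,h)$ for all increasing $h$.
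\item[(F3)] Every gate satisfies $\E|g-P_\gamma g|\le C\sqrt\gamma$ \cite{Peres}.
\item[(F4)] Let $Q(X,a)=\sup_s\Pro(s\le X\le s+a)$. For independent $X_i$ and $0<a_i\le a$, we have
$Q(\sum X_i,a)\le Ca\,[\sum a_i^2(1-Q(X_i,a_i))]^{-1/2}$ (Kolmogorov--Rogozin; see \cite{Esseen}).
\item[(F5)] Let $z$ have relative entropy $\mathcal D$ with respect to the uniform distribution, and let $R$ be an independent set that contains each coordinate with probability $t$.
Then $z_R$ has relative entropy at most $t\mathcal D$ on average over $R$ (Shearer \cite{CGFS}).
\item[(F6)] For $q\ge2$ we have $\|\Theta\|_q^2\le\sum_T(q-1)^{|T|}|\hat\Theta(T)|^2$ (Bonami).
This holds also for vector-valued $\Theta$, because $|P_t\Theta|\le P_t|\Theta|$.
\end{itemize}

We begin with a single gate $g=\one\{S\ge\theta\}$, $S=\sum w_ix_i$, on a cube or subcube.
Ignore the coordinates of weight zero and number the others so that $w_1\ge w_2\ge\cdots$, breaking ties by a fixed rule.
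Thus every gate has its own order. When vectors belonging to different gates are added, they are indexed by the coordinates themselves.
Partial sums are written $S_{<k}$, $S_{>k}$ and so on, and $k$ is \emph{pivotal} at $z$ if $D_kg(z)\neq0$. Put
\[
\sigma_k^2=\sum_{i\ge k}w_i^2,\qquad u_k=\frac{w_k}{\sigma_k},\qquad
\nu_k=\Pro(|S-\theta|\le\lambda^2\sigma_k),\qquad m_k=u_k\nu_k .
\]
Note that $n^{-1/2}\le u_k\le1$ and that $\nu_k$ is nonincreasing.
Call $k$ \emph{relevant} if $\nu_k\ge M^{-20}$.
A \emph{level} is a maximal run of indices with the same value of $\lfloor\log_2\sigma_k\rfloor$.
For a level $I$, let $\sigma_I=\max_{k\in I}\sigma_k$.
For $(y,z)$ as in (F1), we get from (F4) that
\begin{equation}\label{eq:KR}
\Pro(k\text{ is pivotal at }z\mid y,z_{<k})\le Cw_k\Big(\sum_{i\ge k}\pi_iw_i^2\Big)^{-1/2}.
\end{equation}
The term $i=k$ may be included because the left side is at most $1$.

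The first lemma is a form of the critical index argument of \cite{Servedio}.

\begin{lemma}\label{lem:levels}
The relevant indices lie in the first $C\lambda^2$ levels, and $\sum_{k\in I}u_k^2\le4$ for every level $I$.
\end{lemma}

\begin{proof}
The second claim holds since $\sigma_k\ge\sigma_I/2$ on $I$.
For the first, take an integer $T\le C\lambda$ with $2^{T-1}\ge4\lambda^2\sqrt n$, and suppose that $N$ levels precede that of $k$.
Going backwards from $k$, pick an index from every $T$th level.
Since $w_i\ge\sigma_i/\sqrt n$, the first weight picked is at least $4\lambda^2\sigma_k$, and each later one is at least four times the one before it.
Given the other coordinates, at most one choice of signs for the picked ones gives $|S-\theta|\le\lambda^2\sigma_k$.
Hence $\nu_k\le2^{-\lfloor N/T\rfloor}$.
\end{proof}

Next we bound the covariance of a gate with an arbitrary increasing function by the influences of that function.

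\begin{lemma}\label{lem:cov}
Let $l\le r$, $A=\{1,\dots,r\}$ and $1/\lambda\le\gamma\le1$.
Let $g'=\one\{S\ge\theta'\}$ with $|\theta'-\theta|\le2\lambda\sigma_l$.
For every increasing $h$ with values in $[0,1]$,
\[
\E\Cov_A(P_\gamma^{A^c}g',h)\le K\sum_{k\le r}u_k\nu_{k\wedge l}\,\hat h(k)+\negl .
\]
\end{lemma}

\begin{proof}
Let $\pi_i(s)=\min\{1,(s+\log\sigma_i)_+\}$ for $i\in A$, and $\pi_i=\gamma$ otherwise.
By (F1), the left side equals
\[
\sum_{k\le r}\int_{\mathbb R}\pi_k'(s)\,\E[D_kg'(z)D_kh(y)]\,ds .
\]
Fix $k$ and $s$ with $t=\pi_k(s)\in(0,1)$.
The coordinates in $U=\{i:\sigma_i\ge e\sigma_k\}$ have $\pi_i=1$, so $z_U$ is independent of $y$.
The other weights have norm at most $e\sigma_k$.
By Hoeffding's inequality, outside a negligible event, $D_kg'(z)\ne0$ implies $|S_U(z)-\theta|\le5\lambda\sigma_{k\wedge l}$.
By Chebyshev's inequality, the latter event has probability at most $2\nu_{k\wedge l}$.

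The indices $i\ge k$ with $\sigma_i\ge e^{-t/2}\sigma_k$ have $\pi_i\ge\gamma t/2$, and their squared weights sum to at least $(1-e^{-t})\sigma_k^2$.
So \eqref{eq:KR} gives
\[
\E[D_kg'(z)D_kh(y)]\le2\nu_{k\wedge l}\min\Big\{1,\frac{Cu_k}{t\sqrt\gamma}\Big\}\hat h(k)+\negl .
\]
The integral of the minimum over $t\in(0,1)$ is at most $Ku_k$.
\end{proof}

Now fix disjoint sets $E^+,E^-\subseteq\{-1,1\}^n$, the first increasing and the second decreasing, with $\mu=\Pro(E^+)\le1-\alpha$.
Let $\cG$ be the complement of their union, and let $H=\one_{E^+}-\one_{E^-}$.
Put $\delta=10^{-3}$ and $p_0=c_0\alpha^2$, where $c_0$ is a small constant.
A subcube $\rho$ is \emph{flat} if
\begin{equation}\label{eq:flat}
\Pro(E^-\mid\rho)\le p_0\qquad\text{and}\qquad
\big|\E[(\one_{E^+}-\mu)g'\mid\rho]\big|\le p_0\quad\text{for all gates }g',
\end{equation}
including $g'\equiv1$.

The next four lemmas take place in a fixed subcube, and all probabilities and all the notation above refer to its free coordinates.
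Let $v_i=\hat H(i)$, so that $v_i\ge0$ and $|v|\le1$.
The \emph{flux} of the gate $g$ is the vector $\Phi$ with
\[
\Phi_l=\E\big[D_lg(x)\,\one\{x^{l\to1},x^{l\to-1}\in\cG\}\big].
\]
Let $q_r$ be the largest number with $\Pro(S_{>r}\ge q_r)\ge2\delta$.
By the inequalities of Paley--Zygmund and Chebyshev, $\sigma_{r+1}/2\le q_r\le C\sigma_{r+1}$.
For $l\le r$, put
\[
B_{l,r}=\{\theta-w_l-q_r\le S_{\le r}-w_lx_l<\theta+w_l+q_r\}.
\]

\begin{lemma}\label{lem:flux}
In a flat subcube, for $l\le r\le k^*$,
\[
\Phi_l\ge u_l\Big(c\alpha\,\Pro(B_{l,r})-K\sum_{i<k^*}u_i\nu_{i\wedge l}\,v_i\Big)-\negl .
\]
\end{lemma}

\begin{proof}
Write $\beta$ for the sum in the statement.
Let $\tilde E^+$ be the set of points that lie in $E^+$ after $x_l$ and $x_{k^*}$ are set to $1$. Define $\tilde E^-$ from $E^-$ in the same way, with $-1$ in place of $1$.
By \eqref{eq:flat} for dictators, these sets differ from $E^\pm$ by probability at most $Cp_0$.
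Their covariance with any gate is therefore at most $Cp_0$ in absolute value.
Also, $\E|D_i\one_{\tilde E^\pm}|$ is at most $4v_i$, and it vanishes for $i\in\{l,k^*\}$.
Let $\tilde\cG$ be the complement of $\tilde E^+\cup\tilde E^-$, and put
\[
\Gamma=1-\one_{\tilde E^+}-\one_{\tilde E^-}\le\one_{\tilde\cG},\qquad
\tilde H=\one_{\tilde E^+}-\one_{\tilde E^-}.
\]
Then $\E\Gamma\ge\alpha/2$.

Let $Y=S_{\le r}-w_lx_l$, $Z=S_{>r}$, $\sigma=\sigma_{r+1}$ and $\ell=Z/\sigma$, with $\ell=0$ if $\sigma=0$.
Let $J=[\theta-w_l,\theta+w_l)$ and $\one_J=\one\{Y+Z\in J\}$.
Put $\Pi=\E[\one_J\one_{\tilde\cG}]$, so that $\Phi_l\ge\Pi/2$.
Let $\phi$ be the function of $Y+Z$ that is $0$ below $J$, $1$ above $J$ and linear on $J$.
Finally, let
\[
\xi=\zeta\big(\Pro(Y+Z\ge\theta-w_l\mid Y)\big)\,\zeta\big(\Pro(Y+Z<\theta+w_l\mid Y)\big),
\]
where $\zeta$ is $0$ on $[0,\delta]$, $1$ on $[2\delta,1]$ and linear in between.
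Then $\E\xi\ge\Pro(B_{l,r})$.

For $k>r$, the product rule gives
\[
D_k(\phi\Gamma)\le\one\{x^{k\to1},x^{k\to-1}\in\tilde\cG\}\,D_k\phi+2D_k\tilde H .
\]
Here $D_k\phi\le w_k/(2w_l)$. Since $w_k\le w_l$, this derivative vanishes unless $Y+Z\in J$ at one of the two points.
So the first term has mean at most $\Pi w_k/w_l$.
Multiply by $\xi w_k/\sigma$, sum over $k>r$ and take expectations. Adding the inequality $\E[\xi\one_J\Gamma]\le\Pi$, we get
\begin{equation}\label{eq:stein}
\frac{2\Pi}{u_l}\ge\Big(1+\frac{\sigma}{w_l}\Big)\Pi\ge\E[\xi(\one_J+\ell\phi)\Gamma]-2\E[\xi\ell\tilde H].
\end{equation}

We claim that $\E[\one_J+\ell\phi\mid Y]\ge c$ whenever $\xi>0$.
For an independent copy $Z'$ of $Z$, we have $\E[\ell\phi\mid Y]=\frac12\E[(\ell-\ell')(\phi-\phi')\mid Y]$, and the integrand is nonnegative.
So we may assume that $\E[\one_J\mid Y]\le\delta/2$.
Then $Y+Z$ lies on each side of $J$ with conditional probability at least $\delta/2$.
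If $w_l\ge c_1\sigma$, the claim follows.
Otherwise, for small $c_1$, the Berry--Esseen theorem shows that $Y+Z$ lies at least $c_1\sigma$ above $J$ with probability at least $\delta/4$, and the claim follows again.

Next we claim that, for $\Psi\in\{\one_J,\ell\phi,\ell\}$ and $E\in\{\tilde E^+,\tilde E^-\}$,
\begin{equation}\label{eq:decouple}
|\Cov(\xi\Psi,\one_E)|\le C\sqrt{p_0}\,\E\xi+K\beta+\negl .
\end{equation}
Truncate $\ell$ at $\pm p_0^{-1/2}$, at a cost of $\sqrt{p_0}\,\E\xi$.
For fixed $Y$, the function $\Psi$ is then a constant plus a signed combination of gates $\one\{Z\ge s\}$, with coefficients of total size at most $Cp_0^{-1/2}$.
Let $A=\{1,\dots,r\}$ and $\Psi'=P^{A^c}_{1/\lambda}\Psi$. By (F3), $\E|\xi\Psi-\xi\Psi'|=o(\E\xi)$.
Conditioning on $x_{A^c}$ therefore gives
\[
\Cov(\xi\Psi,\one_E)=\Cov\big(\E[\xi\Psi\mid x_{A^c}],\one_E\big)+\E\Cov_A(\xi\Psi',\one_E)+o(\E\xi).
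\]
The first term is at most $Cp_0\cdot p_0^{-1/2}\E\xi$ in absolute value.
For the second, note that $|D_i(\xi\Psi')|\le D_i\psi$ for all $i\in A$, where $\psi$ is a nonnegative mixture, of total mass at most $K$, of the functions
\[
P^{A^c}_\gamma\one\{Y+Z\ge s\},\qquad \gamma\in\{1/\lambda,1\},\quad|s-\theta|\le w_l.
\]
The derivatives of $\one\{Y+Z\ge s\}$ are at most twice those of the average over $x_l$ of $\one\{S\ge s+w_l\}$.
This averaging does not affect covariances with $\one_E$.
Hence (F2) and Lemma \ref{lem:cov} bound the second term by $K\beta+\negl$, which proves \eqref{eq:decouple}.

Since $\E[\xi\ell]=0$, the two claims show that the right side of \eqref{eq:stein} is at least $(c\alpha-C\sqrt{p_0})\E\xi-K\beta-\negl$.
It remains to take $c_0$ small.
\end{proof}

For Lemma \ref{lem:flux} to be useful, some $B_{l,r}$ must have probability comparable to $\nu_l$.
This fails for an AND gate, but it holds when the threshold is close to a typical value of $S$.

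\begin{lemma}\label{lem:typical}
There is $K_1=\lambda^{C}$ with the following property.
Given the weights and an index $k^*$, there is a set $\cT$ of probability at least $1-5\delta$, not depending on $\theta$, such that the following holds.
If a relevant $k\ge k^*$ is pivotal at $z$, and both points $z^{k\to\pm1}$ lie in $\cT$, then
\begin{equation}\label{eq:T}
\max_{r\,:\,l\le r\le k^*}\Pro(B_{l,r})\ge\nu_l/K_1\qquad\text{for all }l\le k^*.
\end{equation}
\end{lemma}

\begin{proof}
For a real random variable $X$ and $0<a\le b$, call a point $s$ \emph{$(a,b,\eta)$-sparse} if it lies in an interval of length at least $a$ and probability less than $\eta\Pro(|X-s|\le b)$.
Then $X$ is sparse with probability at most $C\eta b/a$.
To see this, cut the line into cells $Q$ of length $a/3$.
The interval contains $s$ together with all of its cell on one side of $s$.
So the sparse points of $Q$ have probability at most $2\eta\Pro({\rm dist}(X,Q)\le b)$, and we sum over $Q$.

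Let $K_0$ be a large power of $\lambda$. Consider only the first $C\lambda^2$ levels, as Lemma \ref{lem:levels} permits.
Let $\cT$ be the set of points at which
\begin{itemize}
\item[(a)] $|S_{>k^*}|\le q_{k^*}$;
\item[(b)] $X_l=S_{\le k^*}-w_lx_l$ is not $(\sigma_l/K_0,\,3\lambda^2\sigma_l,\,\lambda^{-5}K_0^{-3})$-sparse, for $l=k^*$ and for all $l<k^*$ with $u_l\ge1/K_0$;
\item[(c)] $S$ is not $(\sigma_I,\,2\lambda^2\sigma_I,\,\lambda^{-5})$-sparse for any level $I$.
\end{itemize}
Condition (b) concerns at most $C\lambda^2K_0^2$ indices, so $\Pro(\cT)\ge1-4\delta-o(1)$.

Every $l\le k$ is pivotal at one of the points $z'=z^{k\to\pm1}$; for $l<k$, take $z'_k=z_l$.
By (a), $z'\in B_{l,k^*}$ when $l\le k^*$.
This event says that $X_l$ lies in an interval of length at least $2w_l+\sigma_{k^*+1}$, within distance $C\sigma_l$ of $\theta$.
Moreover, $|X_l-S|\le\lambda\sigma_l$ outside a negligible event.
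For the indices in (b), we conclude that
\[
\Pro(B_{l,k^*})\ge\Pro(|S-\theta|\le2\lambda^2\sigma_l)/K .
\]
The influences of a gate are ordered like its weights, so
\[
\Pro(B_{l,r})=\Pro(S_{\le r}\ge\theta-q_r\mid x_l=1)-\Pro(S_{\le r}\ge\theta+q_r\mid x_l=-1)
\]
is nonincreasing in $l$.
Hence the bound for $l=k^*$ gives \eqref{eq:T} for all $l$ with $\sigma_l\le2\sigma_{k^*}$.

There remain the indices $l$ with $u_l<1/K_0$ and $\sigma_l>2\sigma_{k^*}$.
Since $|S(z)-\theta|\le2\sigma_l$, condition (c) gives $\Pro(|S-\theta|\le2\sigma_l)\ge\lambda^{-5}\nu_l$.
Let $d=|S_{<l}-\theta|/\sigma_l$. Given $d\ge2$, this event has probability at most $2e^{-(d-2)^2/2}$. Also $\Pro(d\le\lambda)\le2\nu_l$.
It follows that
\[
\Pro\big(d\le C\sqrt{\log\lambda}\big)\ge\lambda^{-5}\nu_l/2.
\]
Let $r$ be the last index with $\sigma_{r+1}\ge\sigma_l/2$.
Then $l\le r<k^*$ and $q_r\ge\sigma_l/4$, and the coordinates $l+1,\dots,r$ contribute a variance between $\sigma_l^2/2$ and $\sigma_l^2$.
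By the Berry--Esseen theorem, $\Pro(B_{l,r}\mid x_{<l})\ge ce^{-Cd^2}-C/K_0$.
If $K_0$ is large enough, this is at least $1/K$ for $d\le C\sqrt{\log\lambda}$.
\end{proof}

Call $k^*$ \emph{safe} for a gate if the subcube is flat, $k^*$ is relevant, \eqref{eq:T} holds, and
\begin{equation}\label{eq:N}
\sum_{i<k^*}u_iv_i\le1/K_2 .
\end{equation}
Here $K_2$ is a power of $\lambda$ that is fixed in the next proof.
An index is \emph{covered} if it is safe or precedes a safe index.
For gates $g_j$ with fluxes $\Phi^j$, let $m^j$ be the vector with entries $m_k$ at the covered indices of $g_j$ and zeros elsewhere.
Given $a_j\ge0$, put $\mm=\sum_ja_jm^j$ and $\bar a=\sum_ja_j$.

\begin{lemma}\label{lem:sum}
$|\mm|\le K\,\big|\sum_ja_j\Phi^j\big|$.
\end{lemma}

\begin{proof}
Consider a gate with last safe index $k^*$, and let $l\le k^*$.
The sum in Lemma \ref{lem:flux} is at most $\sum_{i<l}m_iv_i+\nu_l/K_2$, and $m_l\ge M^{-21}$.
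If $K_2$ is large enough, that lemma and \eqref{eq:T} show that
\[
m_l\le K\Phi_l\qquad\text{or}\qquad\nu_l\le K\sum_{i<l}m_iv_i .
\]
Let $l$ be the first index, if any, at which the first alternative fails.
By Lemma \ref{lem:levels}, the vector $(m_i)_{l\le i\le k^*}$ has norm at most $K\nu_l\le K\langle\Phi,v\rangle$.
Thus $0\le m^j\le K\Phi^j+\Xi^j$ coordinatewise, where $|\Xi^j|\le K\langle\Phi^j,v\rangle$.
Sum over $j$ and use $|v|\le1$.
\end{proof}

The next lemma is where we gain from the smallness of the noise, since $t^{-1/2}$ is integrable at zero.

\begin{lemma}\label{lem:covered}
Let $h$ and $\varphi_l$ be functions of the free coordinates with values in $[0,1]$, where $h$ is increasing.
Put $\|\varphi\|_*^2=\E\sum_l(\varphi_l^2+\sum_k(D_k\varphi_l)^2)$.
For $y$ uniform and $z=y^t$,
\begin{multline*}
\sum_ja_j\sum_{k\ {\rm relevant}}\E\Big[D_kg_j(z)D_kh(y)\Big(\one\{k\ {\rm covered}\}+\sum_{l<k,\ l\ {\rm covered}}u_l\varphi_l(y)\Big)\Big]\\
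\le\frac K{\sqrt t}\,\big(|\mm|+\bar a\cdot\negl\big)\big(1+\|\varphi\|_*\big).
\end{multline*}
In the $j$th summand, all notation refers to $g_j$.
\end{lemma}

\begin{proof}
For an index $l$ in the level $I$ of a gate, let $x_{<I}$ denote the coordinates in earlier levels, and put
\[
\psi_l^\pm=\Pro(S\ge\theta\pm2\lambda\sigma_I\mid x_{<I}),\qquad\chi_l=\psi^-_l-\psi_l^+,\qquad\psi_l=\psi_l^-+\psi_l^+ .
\]
Then $\E\chi_l\le\nu_l$ and $|D_i\chi_l|\le D_i\psi_l$.
If $l$ is covered for $g_j$, Lemma \ref{lem:cov} with $\gamma=1$ gives, for increasing $h'$ with values in $[0,2]$,
\begin{equation}\label{eq:psi}
\Cov(\psi_l,h')\le K\sum_im^j_i\,\widehat{h'}(i)+\negl .
\end{equation}
Taking $h'$ to be a dictator shows that $\hat\psi_l(i)\le Km^j_i+\negl$.

Let $l\le k$. By Hoeffding's inequality, outside a negligible event, $\chi_l(z)\ge1/2$ whenever $k$ is pivotal at $z$.
So \eqref{eq:KR} gives, for any function $0\le\varphi\le1$,
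\begin{equation}\label{eq:dominate}
\E[\varphi(y)D_kg(z)]\le Ct^{-1/2}u_k\,\E[\varphi\,P_t\chi_l]+\negl .
\end{equation}

Consider first the terms with $\one\{k\text{ covered}\}$, and use \eqref{eq:dominate} with $l=k$.
Fix a level $I$, write $\chi$ for the common value of $\chi_k$ on $I$, and let $\ell=\sum u_kx_k$, summed over the covered $k\in I$. Then
\[
\sum_ku_k\E[D_kh\,P_t\chi]=\E[\ell h\,P_t\chi]=\E\chi\cdot\E[\ell h]+\E[\ell\Cov_{<I}(P_t\chi,h)].
\]
We have $|\ell|\le2\lambda$ outside a negligible event.
By (F2) and \eqref{eq:psi} with $h'=P_th$, the right side is at most $K\sum_im^j_i\hat h(i)+\negl$.
Summing over levels and gates gives $K|\mm|+\bar a\cdot\negl$.

For the other terms, fix a covered $l$, and let $\ell=\sum u_kx_k$, summed over the relevant $k>l$.
Since $P_t\chi_l$ does not depend on these coordinates,
\[
\sum_ku_k\E[\varphi_lD_kh\,P_t\chi_l]=\E\Big[h\,P_t\chi_l\Big(\ell\varphi_l-\sum_ku_kD_k\varphi_l\Big)\Big]\le K\,\E[\varphi_l^*P_t\chi_l]+\negl,
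\]
where $\varphi^*_l=\varphi_l+(\sum_k(D_k\varphi_l)^2)^{1/2}$, and we used Lemma \ref{lem:levels}.
Let $V_l=\sum_ja_ju^j_l\chi^j_l$, summed over the gates for which $l$ is covered.
By the Cauchy--Schwarz inequality, it suffices to show that $\E|V|^2\le K|\mm|^2+\bar a^2\cdot\negl$.
We have $|\E V|\le|\mm|$.
By (F2), \eqref{eq:psi} and the bound on $\hat\psi_l(i)$,
\[
\Cov(\chi^j_l,\chi^{j'}_l)\le\Cov(\psi^j_l,\psi^{j'}_l)\le K\langle m^j,m^{j'}\rangle+\negl .
\]
Multiply by $a_ja_{j'}u_l^ju_l^{j'}$ and sum. Since $\sum_lu^j_lu^{j'}_l\le K$ over the covered indices, this gives the required bound.
\end{proof}

We return to the full cube and put $\tau=\lambda^{-2}$.
Let $F(z)$ be the probability that a $\tau$-subcube through $z$ is not flat.
Let $\bar v_i=P_\tau D_iH$ and $\Theta=(F,\bar v_1,\dots,\bar v_n)$.
We will need the bound
\begin{equation}\label{eq:smooth}
\sum_T(1+|T|)e^{\tau|T|/2}|\hat\Theta(T)|^2\le K .
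\end{equation}
For the $\bar v_i$, it follows from their Fourier coefficients $(1-\tau)^{|T|}\hat H(T\cup\{i\})$, $i\notin T$.
For $F$, write $F=\E_RF_R$, where $F_R$ is an indicator that does not depend on the free set $R$ of coordinates.
Then $\hat F_R(T)=0$ unless $T\cap R=\emptyset$, so $\hat F(T)^2\le(1-\tau)^{|T|}\E_R\hat F_R(T)^2$.

Let $\kappa$ be a negative power of $\lambda$, fixed in the next proof.
A subcube $\rho$ is \emph{calm} if $\E[F\mid\rho]\le1/50$ and $|\Theta-\E[\Theta\mid\rho]|\le\kappa/2$ at all but a fraction $2^{-\lambda^2}$ of its points.

\begin{lemma}\label{lem:main}
Let $\rho_\ep$ be an $\ep$-subcube through a uniform point.
For any gates $g_j$, any $a_j\ge0$ and any increasing $h$ with values in $[0,1]$,
\[
\E\Big[\one\{\rho_\ep\ {\rm calm}\}\Cov\Big(\sum_ja_jg_j,\,h\ \Big|\ \rho_\ep\Big)\Big]
\le K\sqrt\ep\,\max_\rho\Big|\sum_ja_j\Phi^j(\rho)\Big|+M^{-8}\bar a .
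\]
The maximum is over all subcubes, and $K$ does not depend on $\ep$.
\end{lemma}

\begin{proof}
For a gate $g$, put
\[
W_k(y,z)=D_kg(z)D_kh(y)\,\one\big\{F(z^{k\to1}),F(z^{k\to-1})\le\tfrac1{25},\ |\bar v(y)-\bar v(z)|\le\kappa\big\}.
\]
By (F1), $\Cov(g,h\mid\rho_\ep)$ is the integral over $s\in[0,1]$ of $\sum_k\E[D_kg(z)D_kh(y)\mid\rho_\ep]$.
Here $k$ ranges over the free coordinates, and these are resampled with probability $s$.
In the $k$th term we may instead resample coordinate $k$ with probability $s\ep$.
In a calm subcube, the indicator in $W_k$ equals $1$ outside a negligible event. Therefore
\begin{equation}\label{eq:W}
\E[\one\{\rho_\ep\text{ calm}\}\Cov(g,h\mid\rho_\ep)]\le\int_0^\ep\sum_k\E W_k(y,y^t)\,dt+\negl .
\end{equation}

Fix $g$, $k$ and $t$ with $\E W_k(y,y^t)\ge M^{-10}$. The other terms contribute at most $M^{-9}$ per gate.
Let $\sigma^0_i$ and $u^0_i$ refer to $g$ on the full cube.
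There $k$ is relevant, so $\sum_{i\le k}(u_i^0)^2\le K$.
We perform the following experiment.
\begin{itemize}
\item Draw $(y,z)$ from the law of $(y,y^t)$ reweighted by $W_k$.
\item Given $(y,z)$, \emph{mark} each $i<k$ independently with probability $\min\{1,u_i^0\bar v_i(y)/\kappa\}$.
\item Let $\rho$ be a $\tau$-subcube through $z$. Its free set $R$ is independent of all this and is conditioned to contain $k$.
\item Let $k^*$ be the first marked index in $R$, or $k$ if there is none.
\end{itemize}
We claim that with probability at least $1/2$, in the subcube $\rho$, the index $k$ is relevant and $k^*$ is safe.

The subcube $\rho$ is flat if both its halves $x_k=\pm1$ are flat.
By the definition of $W_k$, this fails with probability at most $\frac2{25}(1-\tau)^{-1}$.
Before reweighting, $k$ is pivotal with probability at most $\nu_k$ given $\rho$.
So after reweighting, $k$ is irrelevant with probability at most $M^{-10}$.
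Let $N=\lceil3/\tau\rceil$. Except with probability $e^{-3}$, the index $k^*$ does not come after the $N$th mark, and we assume this.

To check \eqref{eq:T}, let $\iota$ be $k$ or the $i$th mark for a fixed $i\le N$, with $\iota=k$ if that mark does not exist.
The law of $z$ has density at most $M^{10}$, so its relative entropy given $\iota$ is on average at most $11\lambda$.
Force $\iota$ into $R$.
By (F5) and Pinsker's inequality, given $\iota$ and $R$, the law of $z_{R\setminus\{\iota,k\}}$ is on average within $C\sqrt{\tau\lambda}=o(1)$ of uniform in total variation.
The set $\cT$ of Lemma \ref{lem:typical} for the index $\iota$ depends only on $\iota$ and $R$.
So, except with probability $20\delta+o(1)$, we have $z_R\in\cT$ however $z_\iota$ and $z_k$ are changed.
Each mark lies in $R$ with probability $\tau$.
Hence \eqref{eq:T} fails for $k^*$ with probability at most $(1+N\tau)(20\delta+o(1))<0.09$.

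To check \eqref{eq:N}, note first that with probability $1-o(1)$, we have $\sigma_i\ge\tau\sigma_i^0$ for all $i\in R$.
This is trivial if $u^0_i\ge\tau$, and otherwise Chernoff's bound gives failure probability $e^{-1/(8\tau)}$.
Let $U$ be the set of unmarked indices that precede both $k$ and the $N$th mark.
The sum in \eqref{eq:N} is then at most $\tau^{-1}\sum_{i\in U\cap R}u_i^0v_i$.
The mean of $v_i\one\{i\in R\}$ over $R$ is at most $\bar v_i(z)$, because it is $\tau\bar v_i(z)$ without the conditioning on $k\in R$. Furthermore,
\[
\E\sum_{i\in U}u_i^0\bar v_i(z)\le K\kappa+\E\sum_{i\in U}u^0_i\bar v_i(y)\le K\kappa+N\kappa ,
\]
since each term of the middle sum is $\kappa$ times the probability of a mark.
If $\kappa$ is small enough, Markov's inequality shows that \eqref{eq:N} fails with probability $o(1)$. This proves the claim.

If $k^*$ is safe, then either $k$ is covered or some covered $l<k$ is marked.
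Which indices are covered depends only on $\rho$, and $u^0_l\le u_l$.
Now average over the marks, and undo the reweighting and the conditioning on $k\in R$. This gives
\[
\E W_k\le\frac2{\tau\kappa}\E\Big[\one\{k\in R\text{ relevant}\}D_kg(z)D_kh(y)\Big(\one\{k\text{ covered}\}+\sum_{l<k,\ l\text{ covered}}u_l\bar v_l(y)\Big)\Big].
\]
Sum over $k$ and over the gates. Given $R$, $y_{R^c}$ and $z_{R^c}$, the pair $(y_R,z_R)$ is as in Lemma \ref{lem:covered}.
We apply that lemma with $h$ and $\varphi_l=\bar v_l$ regarded as functions of $y_R$.
By \eqref{eq:smooth}, $\E\|\varphi\|_*\le K$.
Lemma \ref{lem:sum} and integration over $t$ in \eqref{eq:W} finish the proof.
\end{proof}

{\em Proof of Theorem \ref{thm:main}:}
The covariance in (i) decreases with $\ep$, so it suffices to treat $\ep=\lambda^{-C}$ for one large $C$.
Let $\mu=\E f$, and suppose that
\[
\Cov(f(x),f(x^\ep))=\sum_{T\ne\emptyset}(1-\ep)^{|T|}\hat f(T)^2<p=c\alpha^6 .
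\]
After a small change of $b$, we may assume that $L$ never vanishes.
Let $p_1=p_0/400$, and let $\Delta^\pm>0$ be the largest numbers with $\Pro(\pm L\ge\Delta^\pm)\ge p_1$.
The function $-L(-x)$ has the same form as $L$, so we may assume that $\Delta:=\Delta^-\le\Delta^+$. Take
\[
E^+=\{L>0\},\qquad E^-=\{L<-\Delta\},\qquad\cG=\{-\Delta\le L<0\}.
\]
Then $\Pro(E^-)\le p_1\le\Pro(L\ge\Delta)$.

We first show that $F$ is often small where $L\ge\Delta$.
The set $\{P_\tau\one_{E^-}\le p_0/200\}$ is increasing and has probability at least $1/2$.
By (F2), it meets $\{L\ge\Delta\}$ in probability at least $p_1/2$.
At each of its points, the first condition in \eqref{eq:flat} fails with probability at most $1/200$.
For the second condition, (F3) gives
\[
|\E[(f-\mu)g'\mid\rho]|\le\E\big[(P^R_{1/\lambda}f-\mu)^2\mid\rho\big]^{1/2}+C\lambda^{-1/2}.
\]
Over $\tau$-subcubes, the conditional expectation on the right has mean at most $\sum_{T\ne\emptyset}(1-\tau/\lambda)^{|T|}\hat f(T)^2<p$.
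So the second condition fails with probability at most $4p/p_0^2$.
By Markov's inequality, for small $c$,
\[
\Pro(L\ge\Delta,\ F\le1/100)\ge p_1/2-800p/p_0^2\ge p_1/3 .
\]

Next apply (F6) in $\rho_\ep$ with $q=\lambda^2$. If $R_\ep$ is the free set, then by \eqref{eq:smooth},
\[
\E\big\|\Theta-\E[\Theta\mid\rho_\ep]\big\|^2_{L^q(\rho_\ep)}
\le\sum_T|\hat\Theta(T)|^2\,\E\big[q^{|T\cap R_\ep|};\,T\cap R_\ep\ne\emptyset\big]
\le q\ep\sum_T|T|e^{q\ep|T|}|\hat\Theta(T)|^2\le K\ep .
\]
For large $C$, this norm is at most $\kappa/4$ with probability $1-o(1)$.
Let $x$ and $x'$ be independent uniform points of $\rho_\ep$, so that $(x,x')$ has the law of $(x,x^\ep)$.
By Markov's inequality, the probability that $F(x)\le1/100$ while $\rho_\ep$ is not calm is $o(1)$.
Since $\|P_\ep f-\mu\|_2\le\sqrt p$, we obtain
\begin{equation}\label{eq:jump}
\Pro\big(\rho_\ep\text{ calm},\ L(x)\ge\Delta,\ L(x')<0\big)\ge\alpha p_1/3-\sqrt p-o(1)\ge\alpha p_1/4 .
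\end{equation}

Call $g_j$ \emph{heavy} if $a_j>\Delta$.
A heavy gate cannot change along an edge with both ends in $\cG$, so its flux is zero in every subcube.
Apply Lemma \ref{lem:main} to each heavy gate alone, with coefficient $1$ and $h=g_j$.
It shows that the probability that $\rho_\ep$ is calm and some heavy gate differs at $x$ and $x'$ is at most $2M^{-7}$.
Let $L_0$ be the sum of the terms $a_jg_j$ over the other gates, so that $0\le L_0\le M\Delta$.
Since $(L(x)-L(x'))(f(x)-f(x'))\ge0$, it follows from \eqref{eq:jump} that
\[
2\,\E[\one\{\rho_\ep\text{ calm}\}\Cov(L_0,f\mid\rho_\ep)]\ge(\alpha p_1/4-o(1))\Delta .
\]
On the other hand, let $\bar L$ be $L$ truncated to $[-\Delta,0]$.
In every subcube, $\sum_ja_j\Phi^j_l\le\E[D_l\bar L\mid\rho]$, and hence $|\sum_ja_j\Phi^j|\le\Delta$.
By Lemma \ref{lem:main}, the left side of the last display is at most $(K\sqrt\ep+o(1))\Delta$.
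For large $C$ this is a contradiction, and (i) follows.

For (ii), let $\ep_0$ be the largest noise rate allowed in (i), and let $V_s=\E\Var(f\mid\rho_{\ep_0^s})$.
An $\ep_0$-subcube of an $\ep_0^s$-subcube is an $\ep_0^{s+1}$-subcube, and restrictions of $f$ are monotone networks of size $M$.
The conditional mean of $f$ on $\rho_{\ep_0^s}$ lies in $[\alpha/4,1-\alpha/4]$ with probability at least $V_s-\alpha/4$.
Applying (i) in those subcubes gives
\[
V_s-V_{s+1}\ge c\alpha^6(V_s-\alpha/4).
\]
Hence $\NS_{\ep_0^s}(f)=2V_s\le\alpha$ for some $s\le C\alpha^{-7}$. Lemma \ref{lem:product} now gives (ii).

For (iii), the $L_1$ polynomial regression theorem of \cite{KKMS} states the following.
If every function in a class is within $c\alpha$ in $L^2$ of a polynomial of degree $d$, then the class can be learned agnostically with excess error $\alpha$ in time polynomial in $n^d/\alpha$.
In the orthonormal Fourier basis of the product distribution,
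$\NS_\ep(f)=2\sum_T(1-(1-\ep)^{|T|})\hat f(T)^2$.
So the Fourier weight of $f$ above degree $1/\ep$ is at most $\NS_\ep(f)$.
It remains to apply (ii) with $(c\alpha)^2$ in place of $\alpha$.
\hfill$\Box$

\end{document}
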